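# Exact MMSE and Bayes-Optimal Polynomial Receivers for Multi-Layer Gaussian Bilinear Inference with Pilots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint channel and data estimation when a Gaussian data matrix passes through $L$ unknown Gaussian channel matrices, noise is added after each of them, and all dimensions grow in proportion. We prove that the minimum mean square error (MMSE) of every channel and every signal converges, and we identify the limit as a projection error in free probability. A fixed polynomial in the received matrices attains this limit to any prescribed accuracy at cubic cost. The results hold in three regimes:

- at every depth and signal-to-noise ratio (SNR), once the pilot length exceeds a square-root threshold;
- at every depth and positive pilot energy, when the SNR is high and the later layers are wider than the input;
- for one unknown hop, at every positive pilot energy and every SNR, when the user load is below a constant that depends on the pilot energy.

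The posterior need not be log-concave in these regimes. We also prove that the scalar state evolution previously proposed for this model can underestimate the channel MMSE by an arbitrarily large factor.

## I. Introduction

In a multi-hop relay network, the destination must infer both the data and the channels from the output of a cascade of matrix products. Zou, Zhang and Yang [1] formulated this as multi-layer generalized bilinear inference,

$$X_{\ell+1}=\phi_\ell(H_\ell X_\ell,W_\ell),\qquad \ell=1,\dots,L .$$

They asked what the MMSE is when all dimensions are proportional, and whether an algorithm of cubic cost attains it. Building on BiG-AMP [2] and the replica analysis of [3], they proposed the ML-BiGAMP algorithm and a scalar state evolution (SE) as the answers. A similar analysis was applied to massive MIMO in [4].

Maillard, Krzakala, Mézard and Zdeborová [5] later argued that these calculations neglect correlations that survive in the proportional limit, and noted that the objection applies to [1]. Exact answers are known for fixed rank [6] and, in a symmetric model, for slowly growing rank [7]. At proportional rank, the known solutions use rotational invariance to reduce estimation to spectral shrinkage [8]–[11]. Pilots destroy this reduction. The receiver then holds several noncommuting matrices, and the optimal estimator must change singular vectors as well as singular values. To our knowledge, both questions of [1] were open with pilots, even for one Gaussian layer.

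We answer them for Gaussian networks, under conditions on the pilots. Our contributions are as follows.

- We give a receiver that is a polynomial in the observed matrices, together with its exact SE.
- We prove that the error predicted by this SE converges, as the degree grows, to the limiting MMSE over all estimators. The free energy also converges.
- We prove a vector decoupling principle: each data column is optimally detected by a linear filter built from a posterior channel estimate and a posterior covariance matrix.
- We show that the scalar SE of [1] can predict an error that no estimator achieves.

The proof adapts the dynamical approach to convex matrix models of Guionnet and Shlyakhtenko [12]. Jekel [13] proved, for such convex models, that classical conditional expectations converge to free ones. Our potential is not convex, and the new step is to require positive curvature *only at the true matrices*. A posterior sample has the same joint law with the observations as the truth, so it inherits this curvature. Rotating the direct sum of two samples then turns curvature at two points into monotonicity between them, however far apart they are. Similar block-matrix devices appear in free function theory [14]. The coupling of Hamiltonian trajectories that we use is that of Mangoubi and Smith [15].

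Section II gives the model and examples. Sections III and IV present the receiver and its SE. Section V contains the main results, and Section VI discusses their limits. Proofs are in the appendices.

*Notations:* $\|A\|$ is the operator norm and $|A|$ the Frobenius norm. A scalar in a matrix inequality stands for a multiple of the identity. A *standard matrix* has i.i.d. $\mathcal N(0,1/n)$ entries. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## II. Model and Examples

Let $H_\ell\in\mathbb R^{N_{\ell+1}\times N_\ell}$ and $X_\ell\in\mathbb R^{N_\ell\times K}$. The depth $L$ is fixed, and

$$N_\ell/n\to\nu_\ell>0,\qquad K/n\to\kappa>0 .$$

Write $M=N_{L+1}$ and $\mu=\nu_{L+1}$. The data and pilot observations are

$$X_{\ell+1}=H_\ell X_\ell+D_\ell^{1/2}W_\ell,\qquad Y=X_{L+1},\qquad R_\ell=\sqrt{p_\ell}\,H_\ell+D_\ell^{1/2}W'_\ell . \tag{1}$$

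Here $X_1,H_\ell,W_\ell,W'_\ell$ are independent standard matrices. The noise covariances $D_\ell$ are known and satisfy $0<d_\ell\preceq D_\ell\preceq d'_\ell$. Their spectral distributions converge. Relay gains can be absorbed into the $D_\ell$ by rescaling.

The matrix $R_\ell$ is the matched-filter output for a pilot block $X_{\rm p}$ with $X_{\rm p}X_{\rm p}^{\sf T}=p_\ell I$, sent over hop $\ell$. For $L\ge2$, each unknown hop is thus trained separately and reported to the destination. The receiver knows $O=(Y,(R_\ell),(D_\ell^{\pm1/2}))$.

Define

$$\Sigma_1=I,\quad \Sigma_{\ell+1}=H_\ell\Sigma_\ell H_\ell^{\sf T}+D_\ell,\quad \Sigma=\Sigma_{L+1},\quad G_\ell=H_L\cdots H_\ell,$$

$$C_\ell=\Sigma_\ell-\Sigma_\ell G_\ell^{\sf T}\Sigma^{-1}G_\ell\Sigma_\ell .$$

Given the channels, $\Sigma_\ell/n$ is the covariance of a column of $X_\ell$. The matrix $C_\ell/n$ is its error covariance at a receiver that knows the channels. Choose constants $P_\ell$ and $\varepsilon$ such that, w.h.p.,

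$$\Sigma_\ell\preceq P_\ell+o(1),\qquad C_\ell\preceq \varepsilon P_\ell+o(1),\qquad \ell\le L .$$

One may always take $\varepsilon=1$, $P_1=1$ and $P_{\ell+1}=(\sqrt{\nu_\ell}+\sqrt{\nu_{\ell+1}})^2P_\ell+d'_\ell$.

**Assumption 1.** At least one of the following conditions holds.

**(I)** The depth and widths are arbitrary, and

$$\min_{\ell\le L}\frac{p_\ell+d_\ell}{P_\ell}>3\min\Big\{2\sqrt{\kappa\mu}+\mu,\ (\sqrt\kappa+\sqrt\mu)^2\sqrt\varepsilon\Big\}.$$

**(II)** $L=1$, $d'_1\le\chi d_1$, and $\nu_1\le c_*\min(p_1,1)^2$. The constant $c_*>0$, obtained in Appendix D, depends only on $(\kappa,\mu,\chi)$.

### A. Multi-Hop Relaying at Any SNR

Suppose node $\ell$ sends $K_{\rm p}\ge N_\ell$ orthogonal pilots at power $P_\ell$, so that $p_\ell=P_\ell K_{\rm p}/n$. Condition (I) holds if, in the limit,

$$K_{\rm p}>6\sqrt{KM}+3M .$$

This threshold is independent of the depth and the noise levels. The pilot fraction that it requires tends to zero as $K/M$ grows.

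### B. Multi-Hop Relaying with Any Pilot Energy

Fix any $p_\ell>0$, and assume $\nu_\ell>\nu_1$ for all $\ell\ge2$. Replace each $D_\ell$ by $tD_\ell$ with $t\le1$.

Each $H_\ell$ acts on an independent $N_1$-dimensional subspace, the range of the preceding product. Its least singular value there tends to $\sqrt{\nu_{\ell+1}}-\sqrt{\nu_1}>0$. Hence the pseudoinverse $G_1^+$ has bounded norm w.h.p. Estimating $X_\ell$ by $H_{\ell-1}\cdots H_1G_1^+Y$ shows that we may take $\varepsilon=O(t)$. Thus (I) holds above a finite SNR.

### C. Two-Hop Relaying with a Known Second Hop

The relay example of [1], with Gaussian data and no quantizer, is

$$F(HX+\sigma_1W_1)+\sigma_2W_2,$$

where $F$ is known and only the users send pilots. Let $F$ be Gaussian, with limiting row-to-column ratio above one. Multiplication by $F^+$ gives a sufficient statistic. Conditionally on $F$, we obtain (1) with $L=1$ and

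$$D_1=\sigma_1^2I+\sigma_2^2(F^{\sf T}F)^{-1}.$$

The condition number of $D_1$ is bounded independently of $\sigma_1$ and $\sigma_2$. For each positive pilot energy, (II) therefore covers an interval of user loads $\nu_1>0$ at all SNRs.

## III. The Polynomial Receiver

### A. Problem Formulation

A *target* $T$ is one of the signals $X_\ell$, or a polynomial in the channels, their transposes and the $D_\ell$. Examples are $H_\ell$, $G_1$ and $\Sigma$. Its MMSE is

$$\mathsf{mmse}_n(T)=\frac1n\,\mathbb E\,|T-\mathbb E[T\mid O]|^2 .$$

### B. The Algorithm

Regard the time indices and the indices of each layer as distinct spaces. A *word* is a composable product of matrices in $O$ and their transposes. Let $\mathcal W_k$ be the set of words of length at most $k$ that act between the same spaces as $T$. For a square polynomial expression $A$, put

$$\tau(A)=\lim_{n\to\infty}\frac1n\,\mathbb E\operatorname{Tr}A .$$

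After substituting (1), this limit is a finite sum over noncrossing pairings of the Gaussian factors.

**Algorithm 1 (degree $k$).**

1. Offline, compute $\Gamma_{ww'}=\tau(w^{\sf T}w')$ and $z_w=\tau(w^{\sf T}T)$ for $w,w'\in\mathcal W_k$.
2. Offline, set $\alpha=\Gamma^+z$.
3. Output $\hat T_k=\sum_w\alpha_w\,w(O)$.

### C. Relation to Previous Algorithms

Limiting moments were used to design polynomial detectors for known channels in [16], and polynomial denoisers for a single observed matrix in [11]. Algorithm 1 is the natural version for several noncommuting observations. Our contribution is the proof that it is Bayes-optimal.

### D. Computational Complexity

The words and their coefficients do not depend on $n$. For fixed $k$, the receiver performs a fixed number of matrix products and costs $O(n^3)$.

## IV. State Evolution

The limiting moments define a von Neumann algebra $\mathcal M$ with finite trace $\tau$, described in Appendix A. We use the same letter for a matrix and its limit, and write $|A|^2=\tau(A^*A)$ in $\mathcal M$. Let $\mathcal B\subset\mathcal M$ be generated by the observations and the projections onto the index spaces. Let $E_{\mathcal B}$ be the orthogonal projection onto $\mathcal B$, that is, the free conditional expectation.

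**Proposition 1 (State evolution).** *For all parameters and every target,*

$$\lim_{n\to\infty}\frac1n\,\mathbb E|T-\hat T_k|^2=m_k(T):=\tau(T^{\sf T}T)-z^{\sf T}\Gamma^+z .$$

*As $k\to\infty$, these numbers decrease to*

$$m(T):=|T-E_{\mathcal B}T|^2 . \tag{2}$$

*Proof:* See Appendix A.

## V. Relation to the Exact MMSE Estimator

### A. Performance Analysis

Our main result shows that no estimator improves on (2).

**Proposition 2 (Optimality).** *Under Assumption 1, every target satisfies*

$$\lim_{n\to\infty}\mathsf{mmse}_n(T)=m(T),\qquad \lim_{k\to\infty}\lim_{n\to\infty}\frac1n\,\mathbb E\,|\hat T_k-\mathbb E[T\mid O]|^2=0 .$$

*Proof:* See Appendices B–D.

For the next result, let $x$ and $y$ be the last columns of $\sqrt nX_1$ and $\sqrt nY$. Let $O^-$ be the observations without that column, and set

$$\hat G=\mathbb E[G_1\mid O^-],\qquad \hat\Sigma=\mathbb E[\Sigma\mid O^-].$$

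Let $m^{(t)}$ denote (2) after adding the observations $\sqrt t\,H_\ell+W''_\ell$, where the $W''_\ell$ are new standard matrices.

**Proposition 3 (Decoupling principle and free energy).** *Suppose Assumption 1 holds.*

*(a) The linear detector $\hat x=\hat G^{\sf T}\hat\Sigma^{-1}y$ satisfies $\mathbb E|\hat x-\mathbb E[x\mid O]|^2=o(n)$, and*

$$m(X_1)=\kappa\Big[\nu_1-\tau\big((E_{\mathcal B}G_1)^*(E_{\mathcal B}\Sigma)^{-1}E_{\mathcal B}G_1\big)\Big].$$

*(b) With $H=(H_\ell)$ and $R=(R_\ell)$,*

$$\lim_{n\to\infty}\frac{I(H;Y\mid R)}{n^2}=\frac12\int_0^\infty\sum_{\ell=1}^L\Big[\nu_\ell\,\tau\big((1+t+p_\ell D_\ell^{-1})^{-1}\big)-m^{(t)}(H_\ell)\Big]dt .$$

*Proof:* See Appendix E.

Part (a) says that a column is detected as if it had passed through the known channel $\hat G$, with Gaussian noise of covariance $\hat\Sigma-\hat G\hat G^{\sf T}$. Part (b) determines the free energy, because $-\mathbb E\log\mathcal P(Y\mid R)$ is the sum of $I(H;Y\mid R)$ and the Gaussian entropy $h(Y\mid H)$.

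### B. Comparison with the Scalar State Evolution

Take $L=1$, $D_1=\sigma^2I$, $\nu=\nu_1$ and $p=p_1$. Let $e_h$ and $e_x$ be errors relative to the prior variance. The equations of [1] specialize to

$$\frac1{e_h}=1+\pi+\frac{\kappa(1-e_x)}{\sigma^2+V},\qquad \frac1{e_x}=1+\frac{\mu(1-e_h)}{\sigma^2+V}, \tag{3}$$

where $V=\nu[1-(1-e_h)(1-e_x)]$. The pilot term is $\pi=p/\sigma^2$ if pilots enter through the prior. It is $\pi=p/(\sigma^2+\nu e_h)$ if they enter as known columns.

**Proposition 4.** *Let $p\ge1$. With either choice of $\pi$, every solution of (3) in $(0,1]^2$ has $e_h\le C(\mu,\nu,\sigma)/\kappa$. For every $\kappa$, however,*

$$\liminf_{n\to\infty}\frac{\mathsf{mmse}_n(H_1)}{\mu\nu}\ge\frac{\sigma^2}{\sigma^2+p}\cdot\frac{\nu}{2(\sqrt\mu+\sqrt\nu)^2}.$$

*Proof:* See Appendix E.

For $p=7\sqrt{\kappa\mu}$ and large $\kappa$, condition (I) holds. The true error is then at least of order $\kappa^{-1/2}$, while (3) predicts $O(\kappa^{-1})$. The cause is the familiar rotational ambiguity of Gaussian data, which the scalar equations do not account for.

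## VI. Discussion

**The posterior need not be log-concave.** For $L=1$ and $D_1=\sigma^2I$, the Hessian of the potential (4) at $H_1=0$ has a negative direction whenever $\|Y\|^2>\sigma^2(\sigma^2+p_1+\kappa)$. For any fixed pilot energy, this happens at high SNR.

**What is not proved.** We do not solve the full model of [1].

- Discrete data, quantizers and nonlinear relays are not covered.
- Assumption 1 is only sufficient, and its constants are conservative. Short pilots at intermediate SNR remain open.
- We give no rate for the convergence $m_k\to m$. The number of words can grow exponentially with $k$.

## VII. Conclusion

For Gaussian multi-layer bilinear inference under Assumption 1, the limiting MMSE exists and equals a free conditional variance. A receiver of cubic cost attains it to any fixed accuracy. The efficient Bayes-optimal estimator sought in [1] therefore exists in these regimes, and its error is governed by noncommutative moments rather than by the scalar SE.

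## Appendix A: The Limit Algebra and Proof of Proposition 1

Embed all matrices as blocks acting on $\mathbb R^K\oplus\bigoplus_\ell\mathbb R^{N_\ell}$. Every standard matrix in (1) maps between two distinct summands. It can therefore be realized as an off-diagonal block of its own independent GOE matrix.

We use asymptotic freeness [17, Thm. 5.4.5]. Independent GOE matrices, together with norm-bounded deterministic matrices whose joint moments converge, converge almost surely in moments. Their limits are semicircular elements that are free from each other and from the deterministic family. Here that family consists of the block projections and the $D_\ell^{\pm1/2}$.

All operator norms have bounded moments of every order, so normalized traces also converge in every $L^q$. Let $(\mathcal M,\tau)$ be the von Neumann algebra generated by the limits.

The limiting error of $\sum_w\alpha_ww$ is $\tau(T^{\sf T}T)-2\alpha^{\sf T}z+\alpha^{\sf T}\Gamma\alpha$. Its minimum is $m_k(T)$, attained at $\Gamma^+z$. Words span an $L^2$-dense subspace of the relevant block of $\mathcal B$, which gives (2). ∎

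## Appendix B: From Curvature to Optimality

### A. Potentials

Under (I), let $\theta=(H_\ell)$ and integrate out the signals. The posterior density is proportional to $e^{-nU}$, where

$$U=\frac12\sum_\ell\Big(|H_\ell|^2+|D_\ell^{-1/2}(R_\ell-\sqrt{p_\ell}H_\ell)|^2\Big)+\frac\kappa2\operatorname{Tr}\log\Sigma+\frac12\operatorname{Tr}Y^{\sf T}\Sigma^{-1}Y . \tag{4}$$

At finite $n$, the symbol $\kappa$ in (4) means $K/n$. We treat it as an additional, convergent scalar observation.

Under (II), drop the layer index and let $\theta=(H,X)$. The potential is then

$$U=\frac12\Big(|H|^2+|X|^2+|D^{-1/2}(R-\sqrt pH)|^2+|D^{-1/2}(Y-HX)|^2\Big). \tag{5}$$

Both formulas make sense in any *tracial algebra*, by which we mean a von Neumann algebra with a faithful normal finite trace and block projections. There, transposes are adjoints and real parts of traces are understood. We always require $d_\ell\preceq D_\ell\preceq d'_\ell$.

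Call an expression *regular* if it is a polynomial in $\theta$, $O$ and $\Sigma^{-1}$. Since $\Sigma\succeq d_L$, a regular expression grows at most polynomially in operator norm. On each operator-norm ball it has two further properties, uniformly over tracial algebras:

- it is a uniform limit of polynomials;
- it is Lipschitz in $\theta$, for both $\|\cdot\|$ and $|\cdot|$.

The gradient $b=\nabla_\theta U$ is regular.

**Definition 1.** The model has the *curvature property* if there are $c>0$ and finitely many inequalities $f_i(\theta,O)\succeq0$ with the following properties. The $f_i$ are regular, and the inequalities include bounds on $\|\theta\|$ and $\|O\|$. Calling a pair $(\theta,O)$ *good* if it satisfies them all, we require:

1. The true pair is good w.h.p.
2. In every tracial algebra, $\nabla^2U[\delta,\delta]\ge c|\delta|^2$ at every good pair and for every direction $\delta$.

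The set of good $\theta$ need not be convex.

### B. Monotonicity Between Good Points

**Lemma 1.** *Suppose the curvature property holds. If $(\theta,O)$ and $(\theta',O)$ are good in a tracial algebra, then*

$$\langle b(\theta)-b(\theta'),\theta-\theta'\rangle\ge c|\theta-\theta'|^2 .$$

*Proof:* Work in $2\times2$ matrices over the algebra, with the sum of the diagonal traces and with observations $O\oplus O$. Regular expressions respect direct sums, so $\theta\oplus\theta'$ is good. Put $\Delta=\theta-\theta'$ and

$$\Theta(\varphi)=\frac{\theta+\theta'}2\otimes I_2+\frac\Delta2\otimes\begin{pmatrix}\cos2\varphi&\sin2\varphi\\ \sin2\varphi&-\cos2\varphi\end{pmatrix}.$$

This is the conjugate of $\theta\oplus\theta'$ by a plane rotation. The rotation fixes $O\oplus O$ and the block projections, so $U(\Theta(\varphi))$ is constant. At $\varphi=0$,

$$\dot\Theta=\begin{pmatrix}0&\Delta\\ \Delta&0\end{pmatrix},\qquad \ddot\Theta=\begin{pmatrix}-2\Delta&0\\0&2\Delta\end{pmatrix}.$$

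Differentiating $U(\Theta(\varphi))$ twice gives

$$2\langle b(\theta)-b(\theta'),\Delta\rangle=\nabla^2U[\dot\Theta,\dot\Theta]\ge2c|\Delta|^2 .\qquad∎$$

### C. Classical and Free Conditional Expectations

**Lemma 2.** *Suppose the curvature property holds. Then, for every regular $f$,*

$$\frac1n\,\mathbb E\,|\mathbb E[f\mid O]|^2\longrightarrow|E_{\mathcal B}f|^2 .$$

*Proof:* We show that both sides equal the long-time correlation of one Markov chain.

**Step 1: A stationary chain.** Draw a tuple $V$ of fresh standard matrices and solve

$$\ddot\theta(s)=-b(\theta(s)),\qquad \theta(0)=\theta,\qquad \dot\theta(0)=V .$$

The solution exists for all times because $U$ is smooth and coercive. The flow preserves volume and $U+|\dot\theta|^2/2$. Hence $(\theta(s),O)$ has the law of the true pair for every $s$.

Fix a small $h>0$. Start from the truth $\theta^0$ and repeat this flow for time $h$, with a fresh $V$ each time. This gives $\theta^1,\theta^2,\dots$.

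Choose $\rho$ that bounds the norms in good pairs and, w.h.p., the norm of $V$. For $h$ small in terms of $\rho$, Picard iteration converges in operator norm on the $\rho$-ball, uniformly over tracial algebras. Thus $\theta(s)$, for $s\le h$, is a uniform limit of polynomials in $(\theta,V,O)$ on that ball.

By Appendix A, the chain therefore converges in moments to the same chain driven by blocks of fresh free semicircular elements. Stationarity gives the uniform integrability needed to discard the events on which a norm exceeds $\rho$.

The limiting chain is stationary too, including at intermediate times. The inequalities $f_i\succeq0$ pass to limits of spectral distributions, and for a faithful trace they depend only on moments. So the limiting chain is good at all times.

**Step 2: Contraction.** Consider two stationary chains that share $O$ and the momenta. During one step, let $\Delta(s)$ be their difference and $g(s)$ the difference of their gradients. Then $\dot\Delta(0)=0$ and $\ddot\Delta=-g$. In the limit algebra, Lemma 1 and regularity give

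$$\langle g,\Delta\rangle\ge c|\Delta|^2,\qquad |g|\le\Lambda|\Delta| \tag{6}$$

for a constant $\Lambda$. Put $a=|\Delta(0)|$. If $\Lambda h^2\le1$, then $|\Delta(s)-\Delta(0)|\le\Lambda h^2a$ for $s\le h$. Consequently,

$$|\Delta(h)|^2=a^2-2\int_0^h(h-s)\langle g(s),\Delta(0)\rangle\,ds+O(h^4a^2)\le\big(1-ch^2+O(h^4)\big)a^2 .$$

Fix $h$ so that the last factor is at most $r^2$ for some $r<1$. After $j$ steps the distance is $O(r^j)$.

At finite $n$, use the Hilbert norm $(\mathbb E|\cdot|^2/n)^{1/2}$. By stationarity, both chains are good w.h.p. at each time and have bounded norm moments. Hence (6) holds up to $o(1)$, uniformly in $s$. For fixed $j$, the distance after $j$ steps is $O(r^j)+o(1)$.

**Step 3: A classical second copy.** Start a second chain from an independent posterior sample $\theta'^0$. Given $O$, the variable $\theta'^j$ is a posterior sample independent of $\theta^0$. Step 2 gives

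$$\frac1n\mathbb E|\mathbb E[f\mid O]|^2=\frac1n\mathbb E\langle f(\theta^0),f(\theta'^j)\rangle=\frac1n\mathbb E\langle f(\theta^0),f(\theta^j)\rangle+O(r^j)+o(1). \tag{7}$$

By Step 1, the last expectation converges to $q_j:=\tau(f(\theta^0)^*f(\theta^j))$.

**Step 4: A free second copy.** We use the amalgamated free product $\widetilde{\mathcal M}=\mathcal M*_{\mathcal B}\mathcal M'$ of two copies of $\mathcal M$ [18]. It is a tracial algebra that contains both copies and identifies their subalgebras $\mathcal B$. In it, the projection of any $A\in\mathcal M$ onto $\mathcal M'$ is $E_{\mathcal B}A$.

Adjoin semicircular elements free from $\widetilde{\mathcal M}$ to serve as momenta. Run the two chains from $\theta^0\in\mathcal M$ and its copy $\theta'^0\in\mathcal M'$. Each has the law found in Step 1, so Step 2 applies.

The element $f(\theta^0)-E_{\mathcal B}f$ is orthogonal to $\mathcal M'$. By freeness, it is also orthogonal to every reduced word with a letter from the algebra of the momenta. It is therefore orthogonal to $f(\theta'^j)$. Using contraction and then stationarity,

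$$q_j+O(r^j)=\langle f(\theta^0),f(\theta'^j)\rangle=\langle E_{\mathcal B}f,f(\theta'^j)\rangle=|E_{\mathcal B}f|^2 . \tag{8}$$

Compare (7) and (8), and let $n\to\infty$ and then $j\to\infty$. ∎

### D. Proof of Proposition 2

Appendices C and D establish the curvature property. Under (II), every target is regular.

Under (I), the targets built from channels are regular. For $T=X_\ell$, use the regular expression

$$f=\mathbb E[X_\ell\mid H,O]=\Sigma_\ell G_\ell^{\sf T}\Sigma^{-1}Y .$$

Then $\mathbb E[T\mid O]=\mathbb E[f\mid O]$. Since $T-f$ is orthogonal to every word, also $E_{\mathcal B}T=E_{\mathcal B}f$.

In all cases, Lemma 2 gives $\mathsf{mmse}_n(T)\to|T|^2-|E_{\mathcal B}T|^2=m(T)$. By the orthogonality principle, $\mathbb E|\hat T_k-\mathbb E[T\mid O]|^2/n$ tends to $m_k(T)-m(T)$. This vanishes as $k\to\infty$. ∎

## Appendix C: Curvature Under Condition (I)

Put $a=2\sqrt{\kappa\mu}+\mu$, so that $\kappa+a=(\sqrt\kappa+\sqrt\mu)^2$. Increase $a$, $P_\ell$ and $\varepsilon$ slightly, keeping

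$$\min_\ell\frac{p_\ell+d_\ell}{P_\ell}>\lambda:=3\min\{a,(\kappa+a)\sqrt\varepsilon\}.$$

Define good pairs by sufficiently large norm bounds, a small interval for the scalar $K/n$, and

$$(\kappa-a)\Sigma\preceq YY^{\sf T}\preceq(\kappa+a)\Sigma,\qquad \Sigma_\ell\preceq P_\ell,\qquad C_\ell\preceq\varepsilon P_\ell .$$

At the truth, $Z=\Sigma^{-1/2}Y$ is a standard matrix. Up to $o(1)$, the eigenvalues of $ZZ^{\sf T}$ lie w.h.p. between $(\sqrt\kappa-\sqrt\mu)_+^2$ and $(\sqrt\kappa+\sqrt\mu)^2$ [19]. So the true pair is good w.h.p.

Now take a good pair in any tracial algebra. The operator $\Xi=ZZ^{\sf T}-\kappa$ satisfies $\|\Xi\|\le a$ and $\Xi\succeq-\kappa$.

**The Hessian.** Place the $H_\ell$ on the block subdiagonal of a matrix $\mathbf H$. Place a direction $(\delta_\ell)$ likewise in $\boldsymbol\delta$. Set

$$\mathbf D=\operatorname{diag}(I,D_1,\dots,D_L),\qquad J=(I-\mathbf H)^{-1}\mathbf D^{1/2},\qquad \Omega=\mathbf D^{-1/2}\boldsymbol\delta J .$$

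The block rows of $J$ satisfy $J_\ell J_\ell^{\sf T}=\Sigma_\ell$. Replacing $\mathbf H$ by $\mathbf H+t\boldsymbol\delta$ replaces $J$ by $J(I-t\Omega)^{-1}$.

Let $Q=\Sigma^{-1/2}J_{L+1}$. Then $QQ^{\sf T}=I$, so $\Pi=Q^{\sf T}Q$ is a projection. Moreover $J_\ell\Pi^\perp J_\ell^{\sf T}=C_\ell$. With $S=\Omega+\Omega^{\sf T}$,

$$\Sigma^{-1/2}\Sigma(t)\Sigma^{-1/2}=I+tA_1+t^2A_2+O(t^3),$$

$$A_1=QSQ^{\sf T},\qquad A_2=Q(S^2-\Omega^{\sf T}\Omega)Q^{\sf T}.$$

The second derivative of the last two terms of (4) is therefore

$$\begin{aligned}\mathcal Q&=\kappa\operatorname{Tr}(A_2-\tfrac12A_1^2)+\operatorname{Tr}ZZ^{\sf T}(A_1^2-A_2)\\&=\frac\kappa2|A_1|^2+\operatorname{Tr}\big[\Xi\,Q(\Omega^{\sf T}\Omega-S\Pi^\perp S)Q^{\sf T}\big].\end{aligned} \tag{9}$$

**First bound.** Write $\Omega_{ij}$ for the blocks of $\Omega$ relative to $(\Pi,\Pi^\perp)$. Since $|\Pi^\perp S\Pi|^2=|\Omega_{21}+\Omega_{12}^{\sf T}|^2\le2|\Omega|^2$, equation (9) gives

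$$\mathcal Q\ge-3a|\Omega|^2 . \tag{10}$$

**Second bound.** The compression of $\Omega^{\sf T}\Omega-S\Pi^\perp S$ to $\Pi$ equals

$$\Omega_{11}^{\sf T}\Omega_{11}-\Omega_{12}\Omega_{21}-\Omega_{21}^{\sf T}\Omega_{12}^{\sf T}-\Omega_{12}\Omega_{12}^{\sf T}.$$

Also $\frac12|A_1|^2=|\Omega_{11}|^2+\operatorname{Tr}\Omega_{11}^2$. Because $\Xi\succeq-\kappa$, the two terms of (9) that contain $\Omega_{11}^{\sf T}\Omega_{11}$ have a nonnegative sum. The matrix $\Omega$ is strictly block triangular in the layer index, so

$$0=\operatorname{Tr}\Omega^2=\operatorname{Tr}\Omega_{11}^2+2\operatorname{Tr}\Omega_{12}\Omega_{21}+\operatorname{Tr}\Omega_{22}^2 .$$

Substituting these facts into (9),

$$\mathcal Q\ge-(\kappa+a)\big(2|\Omega_{12}||\Omega_{21}|+|\Omega_{12}|^2+|\Omega_{22}|^2\big)\ge-3(\kappa+a)|\Omega\Pi^\perp|\,|\Omega| . \tag{11}$$

**Conclusion.** Let $w_\ell=|D_\ell^{-1/2}\delta_\ell|^2$. Then

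$$|\Omega|^2=\sum_\ell|D_\ell^{-1/2}\delta_\ell\Sigma_\ell^{1/2}|^2\le\sum_\ell P_\ell w_\ell,\qquad |\Omega\Pi^\perp|^2\le\varepsilon\sum_\ell P_\ell w_\ell .$$

The prior and pilot terms of (4) contribute at least $\sum_\ell(d_\ell+p_\ell)w_\ell$. By (10) and (11),

$$\nabla^2U[\delta,\delta]\ge\sum_\ell(d_\ell+p_\ell-\lambda P_\ell)w_\ell .$$

All coefficients are positive, and $w_\ell\ge|\delta_\ell|^2/d'_\ell$. ∎

## Appendix D: Curvature Under Condition (II)

Write $\operatorname{tr}=\operatorname{Tr}/n$. We first record a standard Gaussian comparison.

**Lemma 3.** *Let $W$ be standard. Let $\Lambda_1,\Lambda_2$ be positive definite, independent of $W$, and have bounded inverses. Then, w.h.p.,*

$$\begin{pmatrix}\Lambda_1+\operatorname{tr}\Lambda_2^{-1}&-W\\-W^{\sf T}&\Lambda_2+\operatorname{tr}\Lambda_1^{-1}\end{pmatrix}\succeq-o(1).$$

*Proof:* Condition on $\Lambda_1$ and $\Lambda_2$. On the sphere $|u|^2+|v|^2=1$, consider the processes

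$$\xi=\sqrt n\,u^{\sf T}Wv+g_0|u||v|,\qquad \zeta=|v|\,g_1^{\sf T}u+|u|\,g_2^{\sf T}v,$$

where $g_0,g_1,g_2$ have independent $\mathcal N(0,1)$ entries. Their variances agree. The covariance of $\xi$ exceeds that of $\zeta$ by

$$(|u||u'|-u^{\sf T}u')(|v||v'|-v^{\sf T}v')\ge0 .$$

By Slepian's inequality [20], $\xi$ is no more likely than $\zeta$ to exceed a given threshold function somewhere. Finally,

$$\frac{2\zeta}{\sqrt n}\le u^{\sf T}\Lambda_1u+v^{\sf T}\Lambda_2v+\frac{g_1^{\sf T}\Lambda_1^{-1}g_1}{n}|v|^2+\frac{g_2^{\sf T}\Lambda_2^{-1}g_2}{n}|u|^2 .$$

The two random coefficients concentrate around the corresponding traces, and $g_0/\sqrt n\to0$. ∎

**Reduction to an operator inequality.** Put $\tilde H=D^{-1/2}H$ and $W=D^{-1/2}(Y-HX)$. For a direction $(\delta H,v)$, put $u=D^{-1/2}\delta H$. The Hessian of (5) is

$$\langle u,(D+p)u\rangle+|v|^2+|uX+\tilde Hv|^2-2\langle u,Wv^{\sf T}\rangle .$$

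For any $\omega>0$, the cross term in the square satisfies

$$2\langle uX,\tilde Hv\rangle=2\operatorname{Tr}(u^{\sf T}\tilde H)(vX^{\sf T})\ge-\omega|\tilde H^{\sf T}u|^2-\omega^{-1}|Xv^{\sf T}|^2 .$$

It therefore suffices to find constants $x_-,s_-,\omega,c>0$ such that, w.h.p., $XX^{\sf T}\succeq x_-$, $\tilde H^{\sf T}\tilde H\succeq s_-$, and

$$\begin{pmatrix}D+p+x_--\omega\tilde H\tilde H^{\sf T}&-W\\-W^{\sf T}&1+s_--\omega^{-1}X^{\sf T}X\end{pmatrix}\succeq c . \tag{12}$$

These inequalities, together with norm bounds, define the good pairs. In any tracial algebra, applying (12) to the column $(u;v^{\sf T})$ gives the required lower bound on the Hessian.

**Concentration.** Increasing $p$ only helps in (12), so assume $p\le1$. Put $\eta=\sqrt\nu$ and $s=\tau(D^{-1})$, so that $\mu/(\chi d)\le s\le\mu/d$. The constants in $O(\cdot)$, and the constants $c_1,c_2$ below, depend only on $(\kappa,\mu,\chi)$. Condition (II) says that $\eta\le\sqrt{c_*}\,p$.

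For deterministic $A\succeq0$, Bernstein's inequality and a net of the unit sphere [19] give, w.h.p.,

$$\|H^{\sf T}AH-\operatorname{tr}A\|\le C\|A\|(\sqrt{\mu\nu}+\nu).$$

If $A$ has condition number at most $\chi^2$, this is a relative error $O(\eta)$. Similarly, $\|XX^{\sf T}-\kappa\|=O(\eta)$. We may thus take $x_-=\kappa-O(\eta)$ and $s_-=s-O(\eta s)$.

**Choice of weights.** By the intermediate value theorem, some $\gamma\in[p/2,p/2+\kappa]$ satisfies

$$\gamma=\frac p2+\frac{\kappa\beta}{1+\beta},\qquad \beta:=s-\tau\big((D+\gamma)^{-1}\big)=\gamma\,\tau\big(D^{-1}(D+\gamma)^{-1}\big).$$

Define

$$r^2=\frac{\kappa\beta}{(1+\beta)\gamma}=1-\frac p{2\gamma}\le1-\frac p{1+2\kappa},\qquad \omega_0=\frac{r\gamma}\beta,$$

$$\Lambda_1=D+\gamma-\omega_0\tilde H\tilde H^{\sf T},\qquad \Lambda_2=1+\beta-\omega_0^{-1}X^{\sf T}X .$$

By concentration, both $\omega_0\|\tilde H^{\sf T}(D+\gamma)^{-1}\tilde H\|$ and $\|X\|^2/(\omega_0(1+\beta))$ are at most $r(1+O(\eta))$. For small $c_*$, it follows that

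$$\Lambda_1\succeq c_1p(D+\gamma),\qquad \Lambda_2\succeq c_1p(1+\beta).$$

The perturbations in $\Lambda_1$ and $\Lambda_2$ have rank at most $N_1$, and $\nu/p=O(\eta)$. Hence

$$\operatorname{tr}\Lambda_1^{-1}\le s-\beta+O(\eta s),\qquad \operatorname{tr}\Lambda_2^{-1}\le\frac\kappa{1+\beta}+O(\eta).$$

At the truth, $W$ is standard and independent of $(H,X)$. Lemma 3 now gives

$$\begin{pmatrix}D+\frac p2+\kappa+O(\eta)-\omega_0\tilde H\tilde H^{\sf T}&-W\\-W^{\sf T}&1+s+O(\eta s)-\omega_0^{-1}X^{\sf T}X\end{pmatrix}\succeq-o(1). \tag{13}$$

**Using the remaining pilot energy.** Let $t=c_2p/(1+d)$ and $\omega=(1+t)\omega_0$. Multiply (13) on both sides by $\operatorname{diag}((1+t)^{1/2},(1+t)^{-1/2})$.

The matrix in (12) exceeds the result by a block-diagonal matrix. Its two blocks are at least

$$\frac p2-O(\eta)-t\big(\chi d+O(1)\big)\qquad\text{and}\qquad \frac{t(1+s)}{1+t}-O(\eta s).$$

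For small $c_2$, the first is at least $p/4-O(\eta)$. Since $s\le\mu/d$, the quantity $t(1+s)$ is at least a constant multiple of $ps$. Both blocks are therefore positive once $c_*$ is small enough, and this choice of $c_*$ does not depend on $d$. This proves (12). ∎

## Appendix E: Proofs of Propositions 3 and 4

**Proposition 3(a).** For any matrix $F$ that is a function of $O^-$,

$$\mathbb E|x-Fy|^2=\mathbb E\operatorname{Tr}(I-2F\hat G+F\hat\Sigma F^{\sf T}).$$

The minimum is $N_1-\mathbb E\operatorname{Tr}\hat G^{\sf T}\hat\Sigma^{-1}\hat G$, attained by $\hat x$.

Every word with the shape of $X_1$ is a word in $R_\ell$, $D_\ell^{\pm1/2}$ and $YY^{\sf T}$, followed by $Y$. Expand its last column using $YY^{\sf T}=Y^-Y^{-\sf T}+yy^{\sf T}/n$. Each resulting scalar $y^{\sf T}w(O^-)y/n$ is a Gaussian quadratic form given $(H,O^-)$. It converges in every $L^q$ to the constant $\tau(w\Sigma)$.

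Thus the last column of $\sqrt n\,\hat T_k$ has the form $F(O^-)y$, up to mean square error $o(n)$. The columns are exchangeable, so by Proposition 2 the risk of $\hat x$ is within $o(n)$ of the Bayes risk. Orthogonality gives the first claim.

For the formula, apply Proposition 2 with $K-1$ columns. It approximates $\hat G$ and $\hat\Sigma$ in $L^2$ by polynomials whose limits approach $E_{\mathcal B}G_1$ and $E_{\mathcal B}\Sigma$. On the spectrum of $\hat\Sigma$, inversion agrees with the bounded Lipschitz function $1/\max(\cdot,d_L)$. Also, $\|\hat G\|$ has bounded moments. The normalized trace therefore converges as stated. ∎

**Proposition 3(b).** Let $R^t$ denote the additional observations. They add $t\sum_\ell|\delta H_\ell|^2$ to the Hessian. The curvature property and Lemma 2 thus hold for every $t\ge0$. By the chain rule,

$$I(H;Y\mid R)-I(H;Y\mid R,R^t)=I(H;R^t\mid R)-I(H;R^t\mid R,Y).$$

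The I-MMSE identity [21] states that the derivative of mutual information in the SNR of a Gaussian channel is half the MMSE. Apply it to the right side and divide by $n^2$. The MMSE without $Y$ is a linear Gaussian error, and gives the first term of the integrand. Bounded convergence then yields the stated integral over $[0,t]$.

It remains to bound $I(H;Y\mid R,R^t)$. Let $H'$ be a conditionally independent copy of $H$ given $(R,R^t)$. By convexity, this information is at most the expected relative entropy between the laws of $Y$ under $H$ and under $H'$. Revealing all the signals $X_\ell$ bounds that relative entropy by

$$\frac K2\sum_\ell\mathbb E\,|D_\ell^{-1/2}(H_\ell-H'_\ell)\Sigma_\ell^{1/2}|^2\le\frac{Cn^2}t .$$

The last step uses Cauchy–Schwarz and the fact that $H-H'$ is Gaussian with covariance at most $2/(nt)$. Let $t\to\infty$. ∎

**Proposition 4.** In (3), we have $V\le\nu$ and $\pi\ge1/(\sigma^2+\nu)$. The first equation bounds $1-e_h$ below by a positive constant. The second then does the same for $1-e_x$. Returning to the first gives $e_h\le C/\kappa$.

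For the lower bound, write $H_1=B+\sqrt u\,G$. Here $B=\mathbb E[H_1\mid R_1]$, $u=\sigma^2/(\sigma^2+p)$, and $G$ is standard and independent of $B$.

The posterior density is $\exp(n\langle B,H_1\rangle/u)$ times a function that is invariant under right multiplication of $H_1$ by orthogonal matrices. Its partition function has the same invariance in $B$. Differentiating along rotations shows that $B^{\sf T}\hat H$ is symmetric, where $\hat H=\mathbb E[H_1\mid O]$. Hence

$$2\|B\|\,|H_1-\hat H|\ge|B^{\sf T}H_1-H_1^{\sf T}B|=\sqrt u\,|B^{\sf T}G-G^{\sf T}B| .$$

In probability,

$$\|B\|^2\to(1-u)(\sqrt\mu+\sqrt\nu)^2,\qquad \frac1n|B^{\sf T}G-G^{\sf T}B|^2\to2(1-u)\mu\nu^2 .$$

Fatou's lemma gives the result. ∎
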